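# MINIMAX WEIGHT FUNCTIONS FOR DENSITY ESTIMATION WITH BIASED DATA ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether deliberately biased samples can estimate a density better than a direct sample of the same size. The density lies on the circle, in a Hölder family with exponent $\alpha$ and constant $C$, and the criterion is the asymptotic minimax risk in the supremum norm over all estimates. A single weight function never lowers this risk. For several weight functions chosen in advance, the best risk is given exactly by a variational formula. Among such designs, direct sampling is optimal whenever $\alpha\le1$. For $1<\alpha\le2$ it is optimal if and only if $\alpha\le1.6915\ldots$ and $C\le\alpha2^{\alpha+2}$. For $\alpha>2$ and small $C$ it is optimal if and only if $q\le\alpha\le q+0.6915\ldots$ for some odd integer $q$. Sequentially chosen weights always improve on direct sampling, and their exact risk is found when $\alpha$ is not an integer.

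*Key words and phrases:* Selection biased data, weight function, optimal design, minimax risk, supremum norm, positive definite function, sequential sampling.

## 1. Introduction

Let $f$ be an unknown density, and let $X_1,\ldots,X_n$ be selection biased observations, $X_i$ having the density

$$g_i(t)=w_i(t)f(t)/\mu_i,\qquad \mu_i=\int w_if, \tag{1.1}$$

where the weight functions $w_i$ are known. Direct sampling is the case $w_i\equiv1$. Vardi (1985) and Gill *et al.* (1988) developed the theory of this model. Kernel estimates of $f$ were studied by Jones (1991) for one weight function and by Wu (1997) for several.

Wu and Mao (1996) computed the minimax mean squared error of Jones' estimate at a point $x$, under a Hölder condition of order $\alpha\le1$ at $x$. When the common weight $w$ is continuous at $x$, their formula depends on it only through

$$\sup_f\ \frac{f(x)}{w(x)}\int wf. \tag{1.2}$$

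They left risks in the supremum norm for further study. The quantity (1.2) suggests a question of design. Raising $w$ near $x$ makes $f(x)$ easier to estimate, but it also raises $\int wf$, by an amount that depends on the least favorable density. Can the weights be chosen so that the worst case improves at all points at once?

Exact risks have mostly been studied for a given design. Efromovich (2004) found the sharp integrated squared error under one weight. It is governed by $\int wf\int f/w$, which is at least one when $f$ is estimated on its whole support. In the supremum norm, exact constants are due to Korostelev (1993) and Donoho (1994) for Gaussian models, to Korostelev and Nussbaum (1999) for direct samples, and to Bertin (2004) and Gaïffas (2007) for regression with a given design density. For sequential regression designs, see Efromovich (2008) on integrated squared error and Bull (2013) on uniform rates.

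Our aim is to minimize the risk over the weights as well as the estimates. We work on the circle $\mathbb T=\mathbb R/\mathbb Z$, so that no gain can come from favoring a boundary. Write $\alpha=r+\gamma$, with $r\ge0$ an integer and $0<\gamma\le1$, and put

$$[f]=\sup_{s\ne t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{|s-t|^\gamma},\qquad \mathcal F=\{f:\ f\text{ is a density on }\mathbb T,\ [f]\le C\}.$$

A weight function is any strictly positive integrable function on $\mathbb T$, and it may depend on $n$. A design is *fixed* if $w_1,\ldots,w_n$ are chosen in advance, and *common* if they are also all equal. It is *sequential* if $w_i$ may depend measurably on $X_1,\ldots,X_{i-1}$. In every case (1.1) is the conditional density of $X_i$ given the past. We write $\rho_n^{\rm dir}\ge\rho_n^{\rm com}\ge\rho_n^{\rm fix}\ge\rho_n^{\rm seq}$ for

$$\inf_{\text{design}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_\infty^2$$

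over direct, common, fixed and sequential designs. Designs are compared at an equal number of recorded observations.

There are three main findings. First, one weight function never helps asymptotically. Second, several fixed weight functions can help, and whether they do depends on $\alpha$ in an irregular way. We decide the question for all $C$ when $\alpha\le2$, and for small $C$ when $\alpha>2$. Third, a two-stage design replaces $\max_f\|f\|_\infty$ in the constant of Korostelev and Nussbaum by the smaller $\max_f\int f^2$. When $\alpha$ is not an integer, no sequential design does better.

Section 2 introduces the estimate and the functional that governs fixed designs. Section 3 states the main results, Section 4 gives two examples, and Section 5 contains the proofs.

## 2. Preliminary results

Functions on $\mathbb T$ are regarded as functions of period one. The family $\mathcal F$ is convex, compact in the supremum norm, and invariant under rotations and reflection. We call $f\in\mathcal F$ *extremal* if it maximizes $f(0)$, and we write $\lambda_j(f)=\int f(t)e^{-2\pi ijt}dt$.

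The following result on optimal recovery is due to Donoho (1994) and Leonov (1997); see also Lepski and Tsybakov (2000).

**LEMMA 2.1.** *For each $\alpha>0$ there is a function $\varphi$ on $\mathbb R$ of least $L_2$ norm subject to $\varphi(0)=1$ and $[\varphi]\le1$. It has compact support and positive integral, and $K=\varphi/\int\varphi$ satisfies*

$$\Big|\int Ku-u(0)\Big|\le\Big(1-\int K\varphi\Big)[u]\qquad\text{whenever }[u]<\infty. \tag{2.1}$$

For $\alpha\le1$ we have $\varphi(t)=(1-|t|^\alpha)_+$, and $K$ is the symmetric minimax kernel of Wu and Mao (1996) up to scale. For $B>0$ define

$$h_n(B)=\left(\frac{2B\log n}{(2\alpha+1)C^2\|\varphi\|_2^2\,n}\right)^{1/(2\alpha+1)},\qquad \delta_n(B)=C\,h_n(B)^\alpha. \tag{2.2}$$

Suppose that a fixed design uses $m$ weights $w_1,\ldots,w_m$ on subsamples of sizes $n_1,\ldots,n_m$. Let $\hat\nu_j$ be the mean of $1/w_j(X_i)$ over the $j$th subsample, which is unbiased for $1/\int w_jf$. Put

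$$I_f(t)=\sum_{j=1}^m\frac{n_j}{n}\frac{w_j(t)}{\int w_jf},\qquad \hat I(t)=\sum_{j=1}^m\frac{n_j}{n}\,\hat\nu_jw_j(t).$$

With $K_h$ the periodic version of $h^{-1}K(\cdot/h)$, we use the pooled form of Jones' estimate,

$$\hat f_n(x)=\frac1n\sum_{i=1}^n\frac{K_h(X_i-x)}{\hat I(X_i)}. \tag{2.3}$$

Its variance is governed by $f/I_f$, which is the ratio in (1.2) when $m=1$. Averaging $w(0)/\int wf$ over the rotations of $w$ leads to

$$J(w,f)=\int\frac{w(x)}{\int w(x+t)f(t)\,dt}\,dx,\qquad J(f)=\sup_wJ(w,f), \tag{2.4}$$

where the supremum is over continuous weights. For such $w$, the function $J(w,\cdot)$ is continuous and convex on $\mathcal F$. Hence $J(\cdot)$ is convex and lower semicontinuous. It is invariant under reflection, and $J(f)\ge J(1,f)=1$.

**LEMMA 2.2.** *Let $f$ be an even continuous density on $\mathbb T$.*

(a) *If $f$ is convex and nonincreasing on $[0,1/2]$, then $J(f)=1$.*

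(b) *If $\lambda_j(f)\ge0$ for all $j$ and $f(0)\le2$, then $J(f)=1$.*

(c) *If $\lambda_j(f)<0$ for some $j$, then $J(f)>1$.*

## 3. Minimax risks

We first bound the risk of a given design. Let $f_0$ be a strictly positive density with $[f_0]<C$, and let $U$ be an arc of positive length, possibly all of $\mathbb T$. The pair $(f_0,U)$ is *admissible* if $f_0^{(r)}(s)-f_0^{(r)}(t)=o(|s-t|^\gamma)$ as $s-t\to0$, uniformly in $s,t\in U$.

**LEMMA 3.1.** (A) *Fix $m$, $M$ and $B$. The estimate* (2.3) *with $h=h_n(B)$ satisfies*

$$E\|\hat f_n-f\|_\infty^2\le(1+o(1))\,\delta_n^2(B),$$

*uniformly over designs with $M^{-1}\le w_j\le M$ and $n_j\ge n/M$, and over $f\in\mathcal F$ with $f\le BI_f$.*

(B) *Let $(f_0,U)$ be admissible. Suppose that for each $n$ a sequential design satisfies, for all values of the observations,*

$$\frac1n\sum_{i=1}^n\frac{\int_Uw_if_0}{\int w_if_0}\le\frac1B\int_Uf_0^2. \tag{3.1}$$

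*Then under these designs $\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_\infty^2\ge(1-o(1))\,\delta_n^2(B)$.*

Now define

$$B_{\rm dir}=\max_{f\in\mathcal F}f(0),\qquad B_{\rm fix}=\max_{f\in\mathcal F}\frac{f(0)}{J(f)},\qquad B_{\rm seq}=\max_{f\in\mathcal F}\int f^2.$$

The maxima exist by compactness and upper semicontinuity.

**THEOREM 3.1.** *Let $\alpha>0$ and $C>0$. As $n\to\infty$,*

(a) $\rho_n^{\rm com}\sim\rho_n^{\rm dir}\sim\delta_n^2(B_{\rm dir})$;

(b) $\rho_n^{\rm fix}\sim\delta_n^2(B_{\rm fix})$;

(c) *$\rho_n^{\rm seq}\le(1+o(1))\,\delta_n^2(B_{\rm seq})$, where $B_{\rm seq}<B_{\rm dir}$. If $\alpha$ is not an integer, then $\rho_n^{\rm seq}\sim\delta_n^2(B_{\rm seq})$.*

Thus direct sampling is asymptotically optimal among fixed designs exactly when $B_{\rm fix}=B_{\rm dir}$. Let $C_\alpha$ be the largest $C$ for which the conditions $\int f=1$ and $[f]\le C$ already imply $f\ge0$. Let $\beta_*=0.691556\ldots$ be the unique root in $(0,1)$ of

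$$\int_0^{3\pi/2}y^{\beta-1}\cos y\,dy=0. \tag{3.2}$$

**THEOREM 3.2.** (a) *If $0<\alpha\le1$, then $B_{\rm fix}=B_{\rm dir}$ for every $C$.*

(b) *If $\alpha>1$ and $C\le C_\alpha$, then $B_{\rm fix}=B_{\rm dir}$ if and only if $q\le\alpha\le q+\beta_*$ for some odd integer $q$.*

(c) *If $1<\alpha\le2$, then $C_\alpha=\alpha2^{\alpha+2}$, and $B_{\rm fix}<B_{\rm dir}$ for every $C>C_\alpha$.*

*Remark 3.1.* The value of $\rho_n^{\rm dir}$ is the circular version of the theorem of Korostelev and Nussbaum (1999). The number $1-\beta_*=0.308443\ldots$ is the Littlewood–Salem–Izumi constant of the theory of cosine series (Zygmund (1959), Chapter V). It enters here through the sign of the third Fourier coefficient of an extremal density.

*Remark 3.2.* The usual lower bound in the supremum norm hides a single bump at an unknown place. A sequential design can find such a bump by returning to suspicious places, as in Haupt *et al.* (2011). The proof of Lemma 3.1(B) therefore scatters many bumps, and shows that the design cannot verify all the places where there is none.

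*Remark 3.3.* Two cases are not settled. For $\alpha>2$ and $C>C_\alpha$, Theorem 3.1(b) holds, but we do not decide whether $B_{\rm fix}<B_{\rm dir}$. For integer $\alpha$, we do not claim that the sequential upper bound is sharp.

## 4. Comparison of designs

By (2.2), the ratio $B_{\rm dir}/B$ is the asymptotic number of direct observations equivalent to one observation from a design with risk $\delta_n^2(B)$. We call it the relative efficiency of the design.

Consider first $\alpha=2$ and $C\le32$. Here two weight functions already improve on direct sampling. By the proof of Theorem 3.2(b), the even extremal density has $f_*''(t)=-C\operatorname{sgn}\cos2\pi t$. Any extremal density has $f_*$ as its even part, and so equals $f_*$, because $|f_*''|=C$ almost everywhere. We have $\lambda=\lambda_3(f_*)=-C/(54\pi^3)$ and $\lambda_6(f_*)=0$. Put $\kappa=(\lambda^2-\lambda)/2>0$, and draw half of the sample with each of

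$$w_\pm(t)=1\pm\epsilon\cos6\pi t-\epsilon^2\kappa\cos12\pi t .$$

Then $I_f(x)=1+\epsilon^2Q(f,x)+O(\epsilon^4)$ uniformly, with $Q$ continuous on $\mathcal F\times\mathbb T$. If $f(x)=B_{\rm dir}$, then $f=f_*(\cdot-x)$ and

$$Q(f,x)=(\lambda^2-\lambda)\cos^26\pi x-\kappa\cos12\pi x=\kappa.$$

By compactness, $Q\ge\kappa/2$ whenever $f(x)$ is close enough to $B_{\rm dir}$. Hence $\max_{f,x}f(x)/I_f(x)<B_{\rm dir}$ for small $\epsilon>0$, and Lemma 3.1(A) gives an efficiency greater than one.

Consider next $\alpha=1$. The extremal density is $f_*(t)=(B_{\rm dir}-C|t|)_+$ for $|t|\le1/2$, and it also maximizes $\int f^2$. Indeed, the symmetric decreasing rearrangement $f^\#$ of any $f\in\mathcal F$ is again in $\mathcal F$. So $f^\#-f_*$ changes sign at most once as $|t|$ increases, from negative to positive, and $\int(f^\#-f_*)(f^\#+f_*)\le0$. It follows that $(B_{\rm dir},B_{\rm seq})$ equals $(1+C/4,\ 1+C^2/48)$ for $C\le4$ and $(\sqrt C,\ 2\sqrt C/3)$ for $C\ge4$. Table 1 lists the resulting efficiencies. For $C\ge4$, no fixed design saves anything, while two stages save a third of the sample.

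Table 1. Best relative efficiency when $\alpha=1$.

| $C$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Common or fixed | 1 | 1 | 1 | 1 |
| Sequential, at least | 60/49 | 18/13 | 28/19 | 3/2 |

## 5. Proofs

**PROOF OF LEMMA 2.2.** Since $f$ is even, $J(w,f)=\int w/(w*f)$.

(a) Let $b$ be an even density. Jensen's inequality gives $1/(w*b*b)\le b*(1/(w*b))$. Hence

$$J(w,b*b)\le\int w\cdot\Big(b*\frac1{w*b}\Big)=\int\frac{w*b}{w*b}=1.$$

As in the criterion of Pólya (1949), $f$ is a mixture of the uniform density and the triangular densities $a^{-2}(a-|t|)_+$, $0<a\le1/2$. Each of these has the form $b*b$, and $J(w,\cdot)$ is convex.

(b) Normalize $\int w=1$, and put

$$v=w*f-1,\qquad \tau=\int wv=\sum_{j\ne0}\lambda_j(f)|\lambda_j(w)|^2.$$

We have $\sum_{j\ne0}\lambda_j(f)=f(0)-1\le1$, and $|\lambda_j(w)|<1$ for $j\neq0$. Therefore $\tau<1$, and the Cauchy–Schwarz inequality applied to the Fourier series of $v$ gives $v^2\le\tau$ everywhere. Thus

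$$J(w,f)=\int\frac{w(1-v)}{1-v^2}\le\frac{\int w(1-v)}{1-\tau}=1.$$

(c) For $w=1+\epsilon\cos2\pi jt$ and $\lambda=\lambda_j(f)<0$, expansion gives $J(w,f)=1+\epsilon^2(\lambda^2-\lambda)/2+O(\epsilon^3)$. This exceeds one for small $\epsilon>0$. □

**PROOF OF LEMMA 3.1(A).** Write $h=h_n(B)$ and $\delta=\delta_n(B)$. Both $I_f$ and $\hat I$ lie in $[M^{-2},M^2]$. Let $\hat f_n^*$ be (2.3) with $I_f$ in place of $\hat I$. The average density of the observations is $I_ff$, so $E\hat f_n^*(x)=\int K_h(t-x)f(t)dt$. By (2.1), the absolute bias is at most $\delta-y$, where $y=\delta\int K\varphi=\delta\|K\|_2\|\varphi\|_2$.

The centered variable $Z(x)=\hat f_n^*(x)-E\hat f_n^*(x)$ is a sum of independent terms of size $O(1/(nh))$, and

$$\operatorname{Var}Z(x)\le\frac1n\int K_h^2(t-x)\frac{f(t)}{I_f(t)}dt\le\frac{B\|K\|_2^2}{nh}=:\sigma^2.$$

By (2.2), $y^2=2\sigma^2\log n/(2\alpha+1)$. Bernstein's inequality gives, for each fixed $z>0$,

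$$P(|Z(x)|>zy)\le2n^{-(z^2-o(1))/(2\alpha+1)}. \tag{5.1}$$

Take a coarse grid of $\lceil h^{-1}\log n\rceil$ equally spaced points and a fine grid of $n^A$ points. Since $K$ is Hölder continuous, for a large fixed integer $A$ the oscillation of $Z$ between neighboring fine points is always $o(\delta)$. If $x$ is a fine point and $x'$ is the nearest coarse point, then $Z(x)-Z(x')$ has variance $o(\sigma^2)$. By Bernstein's inequality, for each $\epsilon>0$ all these differences are at most $\epsilon y$ in absolute value with probability $1-O(n^{-4})$.

On the coarse grid, (5.1) shows that $\max|Z|\le(1+\epsilon)y$ with probability $1-o(1)$. It also shows that $\max|Z|\le z_0y$ with probability $1-O(n^{-4})$, for a large constant $z_0$. As $\|Z\|_\infty=O(1/h)$ always, we obtain $E\|Z\|_\infty^2\le(1+o(1))y^2$.

Finally, with probability $1-O(n^{-4})$, every $\hat\nu_j$ is within $O((n^{-1}\log n)^{1/2})=o(\delta)$ of its mean, and every arc of length $h$ contains $O(nh)$ observations. On this event $\|\hat f_n-\hat f_n^*\|_\infty=o(\delta)$, and otherwise the difference is $O(1/h)$. Minkowski's inequality completes the proof. □

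**PROOF OF LEMMA 3.1(B).** Fix $0<a<1$, and write $h=h_n(B)$, $\delta=\delta_n(B)$ and $L=\log n$.

*The prior.* Divide $U$ into $N=\lfloor|U|/(hL)\rfloor$ equal arcs, called cells. In each cell place a grid of mesh $h/L$, omitting the points within $h\sqrt L$ of its ends. The remaining points are called sites, and each cell has $(1+o(1))L^2$ of them. For large $n$, the bump $\phi_x(t)=a\delta\varphi((t-x)/h)$ at a site $x$ is supported in its cell.

A configuration $\theta$ either leaves a cell empty or assigns it one bump, $+\phi_x$ or $-\phi_x$. Let $F_\theta$ be $f_0$ plus these bumps, and put $f_\theta=F_\theta/\int F_\theta$. Since $\int F_\theta=1+O(\delta/L)$, we have $\|f_\theta-F_\theta\|_\infty=o(\delta)$.

We check that $f_\theta\in\mathcal F$. If $|s-t|>h\sqrt L/2$, the bumps contribute $O(h^\gamma)=o(|s-t|^\gamma)$ to $F_\theta^{(r)}(s)-F_\theta^{(r)}(t)$. If $|s-t|\le h\sqrt L/2$ and one of the two points is in the support of a bump, then both lie in its cell. Admissibility then bounds the difference by $(aC+o(1))|s-t|^\gamma$. In the remaining case only $f_0$ contributes. Thus $[F_\theta]\le\max\{aC,[f_0]\}+o(1)$, and all $f_\theta$ are in $\mathcal F$ for large $n$.

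Give $\theta$ the prior probability $\Pi(\theta)$ proportional to $L^{-3|\theta|}$, where $|\theta|$ is the number of bumps. Each cell is then occupied with probability $O(1/L)$. Below, $P$ and $E$ refer to the joint law of $\theta$ and the data. We write $g_i=w_iF_\theta/\int w_iF_\theta$, and $p_\theta$ for the joint density of the data given $\theta$.

*Likelihood ratios.* Let $x$ be a site in an empty cell of $\theta$, and put $\xi_x=\phi_x/f_0$. Adding $\pm\phi_x$ to $\theta$ multiplies $p_\theta$ by

$$\Lambda_x^\pm=\prod_{i=1}^n\frac{1\pm\xi_x(X_i)}{1\pm\int\xi_xg_i}.$$

Define

$$V_x=\sum_i\int\xi_x^2g_i,\qquad S_x=\sum_i\Big(\xi_x(X_i)-\int\xi_xg_i\Big),\qquad S_x'=\sum_i\xi_x^2(X_i)-V_x.$$

We have $\log(1+y)\le y$, and $\log(1+y)\ge y-(1+o(1))y^2/2$ for $y=O(\delta)$. Therefore

$$\log\Lambda_x^\pm\ge-|S_x|-\tfrac12(1+o(1))(V_x+S_x'). \tag{5.2}$$

Given $\theta$, both $S_x$ and $S_x'$ are martingale sums with increments $O(\delta)$ and predictable variation at most $V_x$. The inequality of Freedman (1975) states that a martingale with increments bounded by $R$ exceeds $y$, while its predictable variation is at most $v$, with probability at most $\exp\{-y^2/(2v+2Ry)\}$.

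Call an empty cell exceptional if one of its sites has $V_x\le2L$ and $\max\{|S_x|,|S_x'|\}>L^{3/4}$. A given cell is exceptional with probability $O(L^2e^{-\sqrt L/5})=o(1)$. By Markov's inequality, only $o(N)$ cells are occupied or exceptional, with probability tending to one.

*Many cells are lightly sampled.* For a cell $D$ put $W_D=\sum_i\int_Dg_i$. Since $F_\theta/f_0\to1$ uniformly, (3.1) gives

$$\sum_DW_D\le(1+o(1))\frac nB\int_Uf_0^2.$$

Hence the cells satisfying

$$W_D\le\frac n{aB}\int_Df_0^2 \tag{5.3}$$

carry at least a fraction $1-a-o(1)$ of $\int_Uf_0^2$. For every outcome there are at least $cN$ such cells, with $c>0$ fixed.

By a Riemann sum approximation, the average of $\xi_x^2(t)$ over the sites $x$ of $D$ is at most

$$(1+o(1))\,a^2\delta^2h\|\varphi\|_2^2\Big/\int_Df_0^2,$$

uniformly in $t\in D$. It vanishes outside $D$. So by (2.2), an empty cell satisfying (5.3) has a site with

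$$V_x\le(a+o(1))\frac{n\delta^2h\|\varphi\|_2^2}{B}=(2a+o(1))\log N\le2L.$$

If the cell is not exceptional, (5.2) gives $\Lambda_x^\pm\ge N^{-a-o(1)}$ at that site. Let $T$ be the sum of $\min\{\Lambda_x^+,\Lambda_x^-\}$ over all sites in empty cells. We have shown that

$$P\big(T\ge N^{(1-a)/2}\big)\to1. \tag{5.4}$$

*A counting argument.* Fix an estimate $\hat f$ and a value of the data. Say that $\theta$ *fits* if $|\hat f-F_\theta|<a\delta$ at every site. Suppose that $\theta$ fits and that $x$ is a site in one of its empty cells. The two functions obtained by adding $\pm\phi_x$ differ by $2a\delta$ at $x$. So one of the two configurations, say $\theta'$, violates the inequality at $x$, and it violates it in no other cell.

The map $(\theta,x)\mapsto\theta'$ is injective. Indeed, the violation identifies the cell, the bump in that cell identifies $x$, and removing it gives $\theta$. Since $\Pi(\theta')=L^{-3}\Pi(\theta)$, it follows that

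$$L^{-3}\sum_{\theta\text{ fits}}\Pi(\theta)\,p_\theta\,T\le\sum_{\theta'}\Pi(\theta')\,p_{\theta'}.$$

Integration over the data gives $E(T;\ \theta\text{ fits})\le L^3$. By (5.4), $P(\theta\text{ fits})\to0$, uniformly in $\hat f$. Therefore $E\|\hat f-f_\theta\|_\infty^2\ge(a^2-o(1))\delta^2$. Now let $a\uparrow1$. □

**PROOF OF THEOREM 3.1.** *Lower bounds.* Fix $f\in\mathcal F$ with $f(0)>0$, and $0<\epsilon<1$. There is an admissible pair $(f_0,U)$, with $U$ an arc about zero, such that

$$f_0(t+s)\ge(1-\epsilon)f(t)\qquad(t\in\mathbb T,\ s\in U). \tag{5.5}$$

To construct it, put $f_1=(1-\epsilon)f+\epsilon$, so that $[f_1]\le(1-\epsilon)C$. If $\alpha$ is not an integer, convolve $f_1$ with a narrow smooth density. The result is admissible with every arc, and (5.5) holds for short $U$.

If $\alpha$ is an integer, replace $f_1^{(\alpha)}$ by zero on $U$, and add a constant of size $O(|U|)$ outside $U$ to restore mean zero. Let $f_0$ be the periodic function of mean one with this $\alpha$th derivative. Then $\|f_0-f_1\|_\infty=O(|U|)$ and $[f_0]\le(1-\epsilon)C+O(|U|)$, so a short $U$ again suffices.

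Rotating all the weights of a design by the same angle $y$ does not change its minimax risk. For a common weight $w$, the functions of $y$

$$\int_Uw(s+y)f_0(s)\,ds\qquad\text{and}\qquad\int_Uf_0\cdot\int w(t+y)f_0(t)\,dt$$

have the same integral. So for some rotation the left side of (3.1) is at most $\int_Uf_0$. By (5.5), condition (3.1) holds with $B=(1-\epsilon)f(0)$.

For any weight $w$, the substitution $x=s+y$ gives

$$\int\frac{\int_Uw(s+y)f_0(s)\,ds}{\int w(t+y)f_0(t)\,dt}\,dy=\int_Uf_0(s)\,J(w,f_0(\cdot+s))\,ds\le\frac{J(f)}{1-\epsilon}\int_Uf_0 .$$

The inequality follows from (5.5) when $w$ is continuous. It extends to integrable $w$ by approximation in $L_1$, because $f_0$ is bounded away from zero. Averaging over $w_1,\ldots,w_n$, we see that when $J(f)<\infty$, every fixed design has a rotation satisfying (3.1) with $B=(1-\epsilon)^2f(0)/J(f)$.

If $\alpha$ is not an integer, then $(f_0,\mathbb T)$ is admissible. For this pair, every sequential design satisfies (3.1) with $B=\int f_0^2\ge(1-\epsilon)^2\int f^2$.

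In each of the three cases, choose a maximizing $f$, apply Lemma 3.1(B), and let $\epsilon\downarrow0$.

*Upper bounds.* For direct sampling, apply Lemma 3.1(A) with $I_f=1$.

For fixed designs, let $B>B_{\rm fix}$. Each $f\in\mathcal F$ has a continuous weight $w$ with $BJ(w,f)-f(0)>0$. By compactness, finitely many weights $w_j$ suffice for all $f$. The functions $BJ(w_j,f)-f(0)$ are continuous and convex in $f$. The minimax theorem therefore gives a probability vector $(\pi_j)$ and a constant $c>0$ with

$$B\sum_j\pi_jJ(w_j,f)\ge f(0)+c\qquad(f\in\mathcal F). \tag{5.6}$$

Discard the indices with $\pi_j=0$. Use each rotation $w_j(\cdot+l/k)$, $0\le l<k$, for a fraction $\pi_j/k$ of the sample. Apart from rounding of the sample sizes, $I_f(x)$ is then a Riemann sum for $\sum_j\pi_jJ(w_j,f(x+\cdot))$. It converges uniformly in $f$ and $x$ as $k\to\infty$, since the $w_j$ are positive and uniformly continuous. By (5.6), $f\le BI_f$ for all $f\in\mathcal F$ when $k$ is a large constant and $n$ is large. Apply Lemma 3.1(A) and let $B\downarrow B_{\rm fix}$.

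For sequential designs, first draw $\lceil\sqrt n\rceil$ direct observations and form a histogram $\tilde f$ with a large fixed number of equal bins. By equicontinuity of $\mathcal F$ and Hoeffding's inequality, $\|\tilde f-f\|_\infty\le\epsilon$ with probability $1-O(n^{-4})$. Draw the remaining observations with $w=\tilde f+\epsilon$. On the event just described, $f\le w\le f+2\epsilon$, so

$$\frac f{I_f}=\frac fw\int wf\le B_{\rm seq}+2\epsilon.$$

Apply Lemma 3.1(A) to the second stage, conditionally on the first. The complementary event contributes $O(h^{-2}n^{-4})$ to the risk. Now let $\epsilon\downarrow0$.

Finally, $\int f^2<\|f\|_\infty$ for every nonconstant continuous density, and $B_{\rm dir}>1$. Hence $B_{\rm seq}<B_{\rm dir}$. □

**PROOF OF THEOREM 3.2.** Since $J\ge1$, we have $B_{\rm fix}=B_{\rm dir}$ exactly when some extremal $f$ has $J(f)=1$. By convexity and reflection invariance, it is enough to consider even $f$.

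(a) Choose $p$ so that $f_*(t)=(p-C|t|^\alpha)_+$, $|t|\le1/2$, is a density. It belongs to $\mathcal F$. It is extremal, because every $f\in\mathcal F$ is at least $(f(0)-C|t|^\alpha)_+$. Lemma 2.2(a) applies to it.

(b) Here $\mathcal F$ consists of all $1+k$ with $\int k=0$ and $[k]\le C$. Since $1-k$ also belongs to $\mathcal F$, we have $B_{\rm dir}\le2$. By Lemma 2.2(b) and (c), we must decide whether some even extremal $f$ has only nonnegative Fourier coefficients.

*Case 1: $\alpha=q+\beta$ with $q$ odd and $0\le\beta\le1$.* The extremal function in this case is classical; see Korneichuk (1991). For $\beta>0$ put

$$v(y)=\tfrac12\operatorname{sgn}(y)|2y|^\beta,\qquad u_0(t)=v(\min\{t,\tfrac12-t\})\quad(0\le t\le\tfrac12). \tag{5.7}$$

For $\beta=0$ put $u_0=1$ on $(0,1/2)$. Extend $u_0$ to an odd periodic function. When $\beta>0$, concavity of $y^\beta$ shows that $v$, and hence $u_0$, is $\beta$-Hölder with constant one.

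For even $f\in\mathcal F$, the function $u=(-1)^{(q+1)/2}f^{(q)}/C$ is odd, and $|u|\le u_0$ almost everywhere on $(0,1/2)$. This is immediate for $\beta=0$. For $\beta>0$ it follows by comparing $u(t)$ with $u(-t)$ and $u(1-t)$. For $j\ge1$,

$$\lambda_j(f)=\frac{2C}{(2\pi j)^q}\int_0^{1/2}u(t)\sin2\pi jt\,dt.$$

Consequently

$$f(0)=1+4C\int_0^{1/2}u\Psi_q,\qquad \Psi_q(t)=\sum_{j\ge1}\frac{\sin2\pi jt}{(2\pi j)^q}.$$

We have $\Psi_q>0$ on $(0,1/2)$. Indeed, $\Psi_1=(1-2t)/4$ there, and $\Psi_{q+2}''=-\Psi_q$ with zero boundary values. So the unique even extremal density is the one with $u=u_0$.

For $\beta=0$ all its coefficients are nonnegative. For $\beta>0$ they vanish at even $j\ne0$. At odd $j\geq1$, integration by parts shows that they have the sign of

$$A_j=\int_0^{j\pi/2}y^{\beta-1}\cos y\,dy.$$

The differences $A_3-A_1,\ A_5-A_3,\ldots$ alternate in sign, start negative, and do not increase in size. Hence $A_3$ is the least of the $A_j$. The function $\int_0^{3\pi/2}(2y/\pi)^{\beta-1}\cos y\,dy$ is strictly decreasing in $\beta$, from $+\infty$ at $0$ to $-1$ at $1$. Thus (3.2) has one root, and all coefficients are nonnegative exactly when $\beta\le\beta_*$.

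*Case 2: $\alpha=r+\gamma$ with $r\ge2$ even and $0<\gamma<1$.* Let $f$ be even and extremal, and put $u=(-1)^{r/2}f^{(r)}/C$. Then

$$f(0)=1+C\int\Psi u,\qquad \Psi(t)=2\sum_{j\ge1}\frac{\cos2\pi jt}{(2\pi j)^r}.$$

The function $\Psi$ is continuous, has mean zero, is a polynomial on $[0,1]$, and satisfies $\Psi(0)>0$. With $d$ the distance on $\mathbb T$, the function $u$ maximizes $\int\Psi u$ among the functions with Lipschitz constant at most one for the metric $d^\gamma$.

By Kantorovich–Rubinstein duality (Villani (2003), Theorem 1.14), this maximum equals the least cost of a coupling of the positive and negative parts $\Psi_+$ and $\Psi_-$. An optimal coupling is therefore supported on pairs $(s,t)$ with

$$u(s)-u(t)=d(s,t)^\gamma. \tag{5.8}$$

By compactness, each $s\in\operatorname{supp}\Psi_+$ has such a partner $t\in\operatorname{supp}\Psi_-$, and conversely. When $s$ is near zero, its partner stays away from zero, so

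$$u(0)-u(s)\le d(0,t)^\gamma-d(s,t)^\gamma=O(|s|).$$

Suppose that all $\lambda_j(f)\ge0$. Then the same is true for $u$, and for every $t$,

$$|2u(t)-u(t+s)-u(t-s)|\le2(u(0)-u(s))=O(|s|).$$

A continuous periodic function with this property has modulus of continuity $O(s\log(1/s))$ (Zygmund (1959), Chapter II). Since $\gamma<1$, distinct points satisfying (5.8) are then at least a fixed distance apart.

Let $z$ be a point where $\Psi$ changes sign. Approach $z$ from each side and pass to limits of the partners. This gives $s\ne z$ and $t\ne z$ such that both $(s,z)$ and $(z,t)$ satisfy (5.8). Then

$$u(s)-u(t)=d(s,z)^\gamma+d(z,t)^\gamma>d(s,t)^\gamma,$$

a contradiction. So $f$ has a negative coefficient, and (b) is proved.

(c) Let $v$ and $u_0$ be given by (5.7) with $\beta=\gamma=\alpha-1$. The calculation in Case 1 with $q=1$ gives

$$\frac1{C_\alpha}=\max\Big\{k(0):\int k=0,\ [k]\le1\Big\}=\int_0^{1/2}(1-2t)u_0(t)\,dt=\frac1{\alpha2^{\alpha+2}}.$$

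Let $C>C_\alpha$. The even extremal density $f_1$ for the constant $C_\alpha$ has $f_1(0)=2$ and $f_1(\pm1/2)=f_1'(\pm1/2)=0$. Put $\ell=(C/C_\alpha)^{1/(\alpha+1)}$. The density equal to $\ell f_1(\ell t)$ for $|t|\le1/(2\ell)$, and to zero on the rest of $\mathbb T$, belongs to $\mathcal F$. Therefore

$$B_{\rm dir}\ge2\ell>2. \tag{5.9}$$

We next construct an extremal density. For $0<a<1/2$, define $\eta>0$ by $2v(\eta)=u_0(a)$, and put $z=a+\eta$ and $b=a+2\eta$. Since $2\eta\le\min\{a,1/2-a\}$, we have $b\le1/2$. Let $u_a$ be the odd periodic function with

$$u_a(t)=\begin{cases}u_0(t)&\text{if }0\le t\le a,\\ v(\eta)+v(z-t)&\text{if }a\le t\le b,\\ 0&\text{if }b\le t\le1/2.\end{cases}$$

On $[0,\min\{a,1/4\}]$ it equals $v$ and increases. On the rest of $[0,1/2]$ it is nonincreasing, with $|u_a'(t)|\le v'(z-t)$. So it is $\gamma$-Hölder with constant one on each of these two intervals, and hence, being unimodal, on $[0,1/2]$.

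On $[a,b]$, the difference $u_a-u_0$ is nonincreasing where $t\le(z+1/2)/2$ and nondecreasing beyond that point. It is nonpositive at both ends. Thus $0\le u_a\le u_0$ on $[0,1/2]$, and for $s,t\in[0,1/2]$,

$$|u_a(s)-u_a(-t)|\le u_0(s)-u_0(-t)\le d(s,-t)^\gamma.$$

So $u_a$ has Hölder constant one on $\mathbb T$. Put $f_a(t)=C\int_{|t|}^{1/2}u_a$ for $|t|\le1/2$. Its integral is continuous in $a$, tends to $0$ as $a\downarrow0$, and tends to $C/C_\alpha>1$ as $a\uparrow1/2$. Choose $a$ so that $\int f_a=1$. Then $f_a\in\mathcal F$.

For any even $f\in\mathcal F$, with $u=-f'/C$, integration by parts gives

$$zf(0)=\int_0^bf-\eta f(b)+C\int_0^a(z-t)u(t)\,dt+C\int_0^\eta y\{u(z-y)-u(z+y)\}\,dy.$$

On the right side,

$$\int_0^bf\le\tfrac12,\qquad f(b)\ge0,\qquad u\le u_0\text{ on }[0,a],\qquad u(z-y)-u(z+y)\le(2y)^\gamma\text{ on }[0,\eta].$$

All four relations are equalities for $f_a$. Hence $f_a$ is extremal, and they are equalities for every even extremal $f$. For such $f$ and $0<s<\eta$, the last two give

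$$2f(0)-f(s)-f(-s)=C\int_0^s(2y)^\gamma dy=-\{2f(z)-f(z+s)-f(z-s)\}.$$

In terms of Fourier coefficients,

$$\sum_j\lambda_j(f)(1-\cos2\pi js)(1+\cos2\pi jz)=0.$$

Suppose that all $\lambda_j(f)\ge0$, and take $s$ irrational. Then $\lambda_j(f)(1+\cos2\pi jz)=0$ for every $j\ne0$, so $f(0)+f(z)=2$. Since $f(z)\ge0$, this contradicts (5.9). Every even extremal density therefore has a negative coefficient, and Lemma 2.2(c) gives $B_{\rm fix}<B_{\rm dir}$. □
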